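# Sharp Bayes Regret of Thompson Sampling for Pricing under Arbitrary Priors and on Fine Price Grids

Claude

*Autonomous unpublished manuscript*

## 1 Pricing Bandits with a Monotonic Prior

This section describes the pricing problem of Weaver et al. (2025) and the sense in which we improve their regret theorem. A firm chooses among $K\ge2$ prices $P=\{0<p_1<\dots<p_K\le1\}$. The demand curve $f$ is drawn from a prior, and price $p_j$ earns expected revenue $\theta_j=p_jf(p_j)$, with $\mathbb E|\theta_j|<\infty$.

Given $f$, revenue observations are independent and the likelihood is known. Those at $p_j$ are identically distributed, have mean $\theta_j$, and are $\sigma_j$-sub-Gaussian, where $\sigma_j=\sigma p_j$. This covers binary purchases, with $\sigma=1/2$. It also covers *Gaussian noise*, meaning that demand is observed with an $N(0,\sigma^2)$ error.

Let $j^*$ be the smallest index maximizing $\theta_j$, and define

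$$\Delta_j=\theta_{j^*}-\theta_j,\qquad \Gamma_j=\Big|\theta_j-\max_{i\ne j}\theta_i\Big|.$$

Thus $\Gamma_j=\Delta_j$ for $j\ne j^*$, and $\Gamma_{j^*}=\min_{j\ne j^*}\Delta_j$. Write $\mathbb P_t,\mathbb E_t$ for conditioning on the first $t$ periods. Thompson sampling (TS) uses fresh randomness to choose $j_{t+1}=j$ with probability $\alpha_t(j)=\mathbb P_t(j^*=j)$. Its Bayes regret is

$$BR_T=\sum_{t=1}^T\mathbb E[\Delta_{j_t}].$$

We write $BR_T^*$ for the infimum of the Bayes regret over all policies, including those that know $T$.

GP-TS-M is TS with Gaussian noise and a particular prior. Take a Gaussian process with kernel $k$ and $C^1$ paths, denote its law by $\mathbb P_u$, and condition it on the event

$$\mathcal M(P)=\{f:f'(p)\le0\text{ for all }p\in P\},$$

which is assumed to have positive probability.

**Earlier work:** Theorem EC.1 of Weaver et al. (2025) bounds the regret of GP-TS-M by $O(\sqrt{T\gamma_T\log(TK)})+\mathcal E_T$, where $\gamma_T$ is the maximal information gain. It assumes that the untruncated posterior probability of $\mathcal M(P)$ stays bounded below, and it controls the remainder $\mathcal E_T$ only by simulation. Square-root bounds for TS are also given by Takeno et al. (2024) and Takeno and Iwazaki (2026) for unconstrained processes, and by Zhu et al. (2026) for strongly log-concave linear models.

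For a fixed set of arms and a prior with a regular density, Lai (1987) showed that $BR_T^*$ is asymptotically an explicit multiple of $\log^2T$. The simulations of Kaufmann (2018) suggest that TS attains this multiple. Atsidakou et al. (2023) prove finite-time bounds for Bayes-UCB. Their leading term is $8\sigma^2\log T/\Delta_j$ under independent Gaussian priors, with a further logarithm under correlated ones, and they leave TS open. Sellke and Valiant (2026) compare TS with the optimal policy for independent arms, counting mistakes instead of regret.

**Results:** Theorem 1 bounds the regret of TS for *every* prior, horizon and number of prices. Its leading constant is sharp and its other constants are universal. This uniformity lets us determine the exact regret of GP-TS-M in two cases that a theory for one fixed prior density cannot reach: kernels of finite rank, and grids that grow polynomially with $T$ (Theorem 2). On a grid of $K\to\infty$ equally spaced prices, with $K$ up to nearly $T^{1/4}$, we obtain

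$$BR_T\sim BR_T^*\sim\sigma^2\chi\,K^2\log^2(T/K^4)$$

for an explicit constant $\chi$. Neither the posterior assumption nor $\mathcal E_T$ appears in any of our results.

## 2 Regret Bounds for Arbitrary Priors

Throughout, let $\Lambda=\log(eT)$, $\eta=\Lambda^{-1/2}$ and $\bar\alpha=1-\alpha$. In this section $C$ denotes a universal constant that may change from line to line.

### 2.1 Information from One Observation

Call $g$ *admissible* if it is continuous on $[0,1]$, twice continuously differentiable on $(0,1)$, and

$$g''(x)=\int\frac{2\,\nu_0(du)}{(x+u)^3}+\int\frac{2\,\nu_1(du)}{(1-x+u)^3}$$

for nonnegative measures $\nu_0,\nu_1$ on $(0,\infty)$. Admissible functions are convex.

LEMMA 1. *Let $I\in\{0,1\}$ have mean $\alpha\in(0,1)$. Suppose $\mathbb E[(Y-y_0)^2\mid I]\le V$ for constants $y_0$ and $V>0$, and let $\alpha'=\mathbb E[I\mid Y]$. Then every admissible $g$ satisfies*

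$$\mathbb Eg(\alpha')-g(\alpha)\ge\frac{g''(\alpha)}{2V}\operatorname{Cov}(I,Y)^2.$$

*Proof.* Since $\mathbb E\alpha'=\alpha$, the left side equals $\mathbb E\int_\alpha^{\alpha'}(\alpha'-s)g''(s)\,ds$. By Tonelli's theorem it suffices to treat $g=1/w$, where $w(x)=x+u$ or $w(x)=1-x+u$. The left side is then

$$w(\alpha)^{-2}\,\mathbb E\big[(\alpha'-\alpha)^2/w(\alpha')\big].$$

We have $\operatorname{Cov}(I,Y)=\mathbb E[(\alpha'-\alpha)(Y-y_0)]$. Because $w$ is affine and positive,

$$\mathbb E[w(\alpha')(Y-y_0)^2]=\mathbb E[w(I)(Y-y_0)^2]\le Vw(\alpha).$$

Cauchy–Schwarz gives $\operatorname{Cov}(I,Y)^2\le Vw(\alpha)\,\mathbb E[(\alpha'-\alpha)^2/w(\alpha')]$. This is the claim, since $g''=2/w^3$. □

We apply the lemma to two functions. The first is

$$g_0(x)=2+x\log x+(1-x)\log(1-x)\in[1,2].$$

It has $g_0''(x)=1/(x(1-x))$ and is admissible with $\nu_0(du)=\nu_1(du)=u\,du$. The second is

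$$g(x)=\sqrt{4/\eta+\ell(x)},\qquad \ell(x)=\log(1+1/x),\qquad x>0.$$

With principal branches, $g$ is holomorphic on $\mathbb C\setminus(-\infty,0]$ and positive on $(0,\infty)$. It maps the upper half-plane into the lower one, because $1+1/x$ does so and the remaining operations preserve the lower half-plane. Every function with these three properties has the form $a+\int_{[0,\infty)}\nu(du)/(x+u)$ with $a,\nu\ge0$ (Schilling et al. 2012, Corollary 7.4). Hence $x\mapsto g(x+\varepsilon)$ is admissible for every $\varepsilon>0$.

### 2.2 A Potential for Optimality and Gap Size

Set $S=T\Lambda^3$. For $\alpha\in[0,1]$ and $D\in[T^{-1/2},1]$, define

$$\Psi(\alpha,D)=\sup_{\lambda>0}\big\{2\lambda\,g(\alpha+\lambda^2/S)-\lambda^2D\big\}.\tag{1}$$

As a supremum of convex functions, $\Psi$ is jointly convex. The expression in braces tends to $0$ as $\lambda\to0$, is positive for small $\lambda$, and tends to $-\infty$ as $\lambda\to\infty$. So $\Psi>0$ and the supremum is attained.

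LEMMA 2. *Let $\lambda$ be a maximizer in (1), and put $\varepsilon=\lambda^2/S$ and $x=\alpha+\varepsilon$. Then*

$$\lambda g''(x)\ge\frac{x^{-2}-1}{2(1+\eta)D},\qquad \varepsilon D\le\frac{C}{T\Lambda^2D}.\tag{2}$$

*Moreover, if random variables $I\in\{0,1\}$ and $G\in[T^{-1/2},1]$ have means $\alpha$ and $D$, then*

$$\Psi(\alpha,D)\le\mathbb E\left[\frac{(1-I)\log(TG^2)+C\sqrt\Lambda}{G}\right].\tag{3}$$

*Proof.* The first-order condition is $\lambda D=g(x)+2\varepsilon g'(x)$. Since $g'=\ell'/(2g)$, $0\le-x\ell'(x)\le1$ and $g^2\ge4/\eta$, it gives

$$1\le(1-\eta/4)\,g(x)\le\lambda D\le g(x).\tag{4}$$

Also $\ell''(x)=x^{-2}-(1+x)^{-2}\ge\ell'(x)^2$, so

$$g''=\frac{\ell''}{2g}-\frac{(\ell')^2}{4g^3}\ge(1-\eta/8)\frac{\ell''}{2g}.$$

The first part of (2) follows because $(1-\eta/4)(1-\eta/8)(1+\eta)\ge1$.

By (4), $\varepsilon\ge1/(SD^2)\ge1/S$, and therefore $g(x)^2\le C\Lambda$. Using (4) again, $\varepsilon D\le g(x)^2/(SD)$. This proves the second part of (2).

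For (3), completing the square in (1) yields

$$\Psi(\alpha,D)\le\frac{g(x)^2}{D}\le\frac{4\sqrt\Lambda+\ell\big(\alpha+1/(SD^2)\big)}{D}.$$

Note that $1/D\le\mathbb E[1/G]$. If $\alpha\ge1/\Lambda$, the $\ell$ term is at most $\log(1+\Lambda)$ and (3) follows.

If $\alpha<1/\Lambda$, the $\ell$ term is at most $\log(TD^2)+\log(1+\Lambda^3)$. It then suffices to bound $F(D)$, where $F(y)=(\log(Ty^2)+3)/y$. This function is decreasing and convex on $[T^{-1/2},\infty)$.

Let $D_0=\mathbb E[G\mid I=0]$, so that $D\ge\bar\alpha D_0$. Considering $D\ge D_0$ and $D<D_0$ separately gives $F(D)\le F(D_0)/\bar\alpha$. By Jensen's inequality,

$$\bar\alpha^2F(D)\le\bar\alpha F(D_0)\le\mathbb E[(1-I)F(G)].$$

Finally, $(1-\bar\alpha^2)F(D)\le2\alpha(\Lambda+2)/D\le6/D$. Adding the last two bounds proves (3). □

### 2.3 The Main Bound

The cost of trying a price for the first time is measured by

$$b_j=\inf_{b\ge0}\Big\{b+T\,\mathbb E\big(|\theta_j-\mathbb E\theta_j|-b\big)_+\Big\}.$$

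THEOREM 1. *Let $G_j=\max\{\Gamma_j,\sigma_j/\sqrt T\}$. There is a universal constant $C$ such that, for every prior, every $K$ and every $T$, Thompson sampling satisfies*

$$BR_T\le\mathbb E\left[\sum_{j\ne j^*}\frac{2\sigma_j^2}{G_j}\log\frac{TG_j^2}{\sigma_j^2}\right]+C\sum_{j=1}^K\left(\sqrt\Lambda\;\mathbb E\Big[\frac{\sigma_j^2}{G_j}\Big]+\sigma_j\Lambda+b_j\right).$$

**Interpreting the Bound:** The first term is the prior average of the Lai and Robbins (1985) cost $2\sigma_j^2\log T/\Delta_j$, with $\log T$ replaced by $\log(T\Delta_j^2/\sigma_j^2)$. It is the leading term when gaps are small relative to the noise, yet large enough that this logarithm far exceeds $\sqrt\Lambda$. Theorem 2 shows that its coefficient 2 cannot be lowered for any policy.

The prior may be correlated, constrained, discrete or singular, and it may depend on $T$. With binary purchases, $b_j\le p_j$. For GP-TS-M, Section 3 gives $b_j\le Cp_j\sqrt{k(p_j,p_j)\Lambda}$, however unlikely monotonicity is under $\mathbb P_u$.

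**Discussion of the Method:** Charging regret to learning about $j^*$ is due to Russo and Van Roy (2016). General convex potentials were used for this purpose by Lattimore and Szepesvári (2019), and the logarithmic barrier by Bubeck and Sellke (2020). Writing the regret as twice itself minus itself is the self-bounding device of Wei and Luo (2018) and Zimmert and Seldin (2021). Here the gaps are random and are being learned. The new ingredient is the potential (1), which tracks the posterior mean gap together with the probability of optimality and preserves the leading constant.

*Proof.* **Step 1: Separating the prices.** Let $c_t(j)=\operatorname{Cov}_t(\mathbf 1\{j^*=j\},\theta_j)$. The conditional regret of period $t+1$ has two expressions,

$$R_t=\sum_jc_t(j)=\sum_j\alpha_t(j)\,\mathbb E_t\Delta_j.\tag{5}$$

Define $a(0)=a(1)=0$, and otherwise

$$\frac1{a(\alpha)}=(1+\eta)\Big(\frac1\alpha+\frac1{\eta\bar\alpha}\Big).$$

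Use $a(\alpha)\le\alpha/(1+\eta)$ for the prices $j\ne j^*$. For $j^*$, use $a(\alpha)\le\eta\bar\alpha/(1+\eta)$ and $(1-\alpha_t(j^*))\Gamma_{j^*}\le\sum_j\alpha_t(j)\Delta_j$. Together these give, for every $f$,

$$\sum_ja(\alpha_t(j))\,\Gamma_j\le\sum_j\alpha_t(j)\,\Delta_j.$$

Combining this with (5) and $R_t=2R_t-R_t$, we obtain

$$BR_T\le\sum_j\sum_{t=0}^{T-1}\mathbb E\big[2c_t(j)-a(\alpha_t(j))\,\mathbb E_t\Gamma_j\big].\tag{6}$$

Fix $j$, drop it from the notation where possible, and rescale revenue so that $\sigma_j=1$. Let $G=\min\{G_j,1\}$ and $D_t=\mathbb E_tG$. Replacing $\mathbb E_t\Gamma_j$ by $D_t$ in (6) costs at most $T\,\mathbb E(T^{-1/2}-\Gamma_j)_+\le\mathbb E[1/G]$. We will show that

$$\sum_{t<T}\mathbb E[2c_t-a(\alpha_t)D_t]\le\mathbb E\left[\frac{2\cdot\mathbf 1\{j\ne j^*\}\log(TG^2)+C\sqrt\Lambda}{G}\right]+C\Lambda+4b_j.\tag{7}$$

This implies the theorem, because the integrand is at most $C\Lambda$ whenever $G\ne G_j$.

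**Step 2: Removing exceptional periods.** Let $n_t$ count the plays of $j$ in the first $t$ periods. For every $b\ge0$,

$$|c_t|\le2\alpha_tb+\mathbb E_t(|\theta_j-\mathbb E\theta_j|-b)_+.$$

The sum $\sum_t\mathbb E[\alpha_t\mathbf 1\{n_t=0\}]$ is the probability that $j$ is ever played. Hence periods with $n_t=0$ contribute at most $4b_j$ to (7).

Generate $T$ observations of price $j$ in advance, and let $\hat\theta_n$ be the mean of the first $n$. Put

$$W_n=\sqrt{6\Lambda/n},\qquad \xi=\max_{n\le T}\big(|\hat\theta_n-\theta_j|-W_n\big)_+,\qquad e_t=(\mathbb E_t\xi^2)^{1/2}.$$

Integrating the sub-Gaussian tail gives $\mathbb E\xi^2\le\sum_{n\le T}4e^{-3\Lambda}/n\le T^{-2}$. Thus $\mathbb Ee_t\le1/T$.

When $n_t\ge1$, abbreviate $W=W_{n_t}$ and $\hat\theta=\hat\theta_{n_t}$. Call $t$ *regular* if $n_t\ge1$, $0<\alpha_t<1$ and $e_t^2\le W^2\alpha_t\bar\alpha_t$. If $n_t\ge1$ and $t$ is not regular, Cauchy–Schwarz gives

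$$|c_t|\le\sqrt{\alpha_t\bar\alpha_t}\,(W+e_t)\le2e_t.$$

These periods contribute at most 4 to (7).

**Step 3: Growth of the potentials.** Let $I=\mathbf 1\{j^*=j\}$, and define

$$\Psi_t=\Psi(\alpha_t,D_t),\qquad U_t=g_0(\alpha_t)^2/D_t.$$

Both are bounded, nonnegative, convex functions of the martingale $(\alpha_t,D_t)$. Their drifts $\partial\Psi_t=\mathbb E_t\Psi_{t+1}-\Psi_t$ and $\partial U_t=\mathbb E_tU_{t+1}-U_t$ are therefore nonnegative in every period.

Fix a regular $t$ and drop the time subscript from $\alpha,c,D$. Since $|\theta_j-\hat\theta|\le W+\xi$, regularity gives $\mathbb E_t[(\theta_j-\hat\theta)^2\mid I]\le4W^2$. Consequently, if $Y$ is the next observation of price $j$,

$$|c|\le4\alpha W,\qquad \mathbb E_t[(Y-\hat\theta)^2\mid I]\le V:=1+4W^2.\tag{8}$$

The next price is independent of $f$ given the history. With probability $\alpha$ it is $j$, and Lemma 1 applies with $\operatorname{Cov}_t(I,Y)=c$. Given any other price, $\alpha_{t+1}$ still has mean $\alpha$, and Jensen's inequality applies. Setting $J=\alpha c^2/V$, every admissible $\tilde g$ thus satisfies

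$$\mathbb E_t\tilde g(\alpha_{t+1})-\tilde g(\alpha)\ge\tilde g''(\alpha)J/2.$$

Take $\lambda,\varepsilon,x$ from Lemma 2 at $(\alpha,D)$, and bound $\Psi_{t+1}$ below by using this same $\lambda$ in (1). Likewise, use $U_{t+1}\ge2\lambda_0g_0(\alpha_{t+1})-\lambda_0^2D_{t+1}$ with $\lambda_0=g_0(\alpha)/D\ge1/D$. We obtain

$$\partial\Psi_t\ge\lambda g''(x)J\ge\frac{(x^{-2}-1)J}{2(1+\eta)D},\qquad \partial U_t\ge\frac{J}{\alpha\bar\alpha D}.\tag{9}$$

**Step 4: Charging regret to the potentials.** Let $\rho=\alpha/(x\sqrt V)\in(0,1)$. Completing a square gives

$$2c-a(\alpha)D\le\frac{\rho^2c^2}{a(\alpha)D}+2|c|(1-\rho).\tag{10}$$

For the first term, we use $\alpha\le x$, then $1\le1/(\eta\alpha\bar\alpha)$ and (9):

$$\frac{\rho^2c^2}{a(\alpha)D}\le(1+\eta)\frac JD\Big(\frac1{x^2}+\frac1{\eta\alpha\bar\alpha}\Big)\le2(1+\eta)^2\,\partial\Psi_t+\frac4\eta\,\partial U_t.$$

Summed over regular periods, the expectation of this is at most $2(1+\eta)^2\mathbb E\Psi_T+4\eta^{-1}\mathbb EU_T$. Apply (3) under $\mathbb P_T$. Since $\mathbb EU_T\le4\mathbb E[1/G]$ and $\eta\log(TG^2)\le\sqrt\Lambda$, the total is bounded by the expectation on the right of (7).

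For the second term of (10), note that $1-\rho\le\min\{1,2W^2\}+\varepsilon/x$ and $\alpha\varepsilon/x\le\sqrt{\alpha\varepsilon}/2$. By (8), the arithmetic–geometric mean inequality and (2),

$$\begin{aligned}2|c|(1-\rho)&\le8\alpha W\min\{1,2W^2\}+4W\sqrt{\alpha\varepsilon}\\&\le8\alpha W\min\{1,2W^2\}+\frac{2\alpha W^2}{\Lambda^2D}+\frac{C}{TD}.\end{aligned}$$

Now use $1/D\le\mathbb E_t[1/G]$. By conditional independence, $\alpha$ may then be replaced by $\mathbf 1\{j_{t+1}=j\}$ inside the expectation. Each value of $n_t$ occurs at most once together with $j_{t+1}=j$. The expected sum is therefore at most

$$8\sum_{n\ge1}W_n\min\{1,2W_n^2\}+\Big(\frac2{\Lambda^2}\sum_{n\le T}W_n^2+C\Big)\mathbb E\frac1G\le C\Lambda+C\,\mathbb E\frac1G.$$

Here we split the first sum at $n=\Lambda$ and used $\sum_{n\le T}W_n^2\le6\Lambda^2$. Together with Step 2, this proves (7). □

## 3 A Bound in Terms of Information Gain

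When there are very many prices, a square-root bound can be smaller than Theorem 1. We record one for GP-TS-M that needs neither the posterior assumption nor $\mathcal E_T$. It is a routine use of log-concavity, in the spirit of Zhu et al. (2026).

Let $s_t^2(p)$ be the untruncated posterior variance of $f(p)$. The posterior of $(f(P),f'(P))$ is a Gaussian law restricted to a convex set. Such a restriction cannot increase the variance of a linear functional (Brascamp and Lieb 1976, Theorem 5.1). Exponential tilting only shifts the mean of the underlying Gaussian, so the log moment generating function of $f(p_j)$ has second derivative at most $s_t^2(p_j)$ everywhere.

Hence $\theta_j$ is $p_js_t(p_j)$-sub-Gaussian about its mean under $\mathbb P_t$. At $t=0$, this gives the bound on $b_j$ stated after Theorem 1.

PROPOSITION 1. *Suppose $k(p,p)\le1$, and let $H=\sum_jp_j^2\alpha_0(j)\log(1/\alpha_0(j))\le\log K$. Then GP-TS-M satisfies*

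$$BR_T\le2\sqrt{\frac{TH\gamma_T}{\log(1+\sigma^{-2})}}.$$

*Proof.* Conditioning an $s$-sub-Gaussian variable on an event of probability $\alpha$ raises its mean by at most $s\sqrt{2\log(1/\alpha)}$. Thus

$$c_t(j)\le\alpha_t(j)\,p_js_t(p_j)\sqrt{2\log(1/\alpha_t(j))}.$$

By concavity, $\mathbb E\sum_jp_j^2\alpha_t(j)\log(1/\alpha_t(j))\le H$. Lemmas 5.3 and 5.4 of Srinivas et al. (2010) give $\sum_{t<T}s_t^2(p_{j_{t+1}})\le2\gamma_T/\log(1+\sigma^{-2})$. Sum (5) over $t$ and apply Cauchy–Schwarz. □

## 4 Exact Regret of GP-TS-M

We now match Theorem 1 from below. The noise is Gaussian and the prior is $\mathbb P_u(\cdot\mid\mathcal M(P))$. Constants may now depend on the Gaussian process and on $\sigma$.

### 4.1 A Lower Bound for Every Policy

Consider an ordered pair $(i,j)$ for which $(\theta_i,\theta_j)$ is nondegenerate under $\mathbb P_u$. Let $Z=\theta_j-\theta_i$ have density $\varphi_{ij}$ and conditional density $\psi(\cdot\mid\theta_i)$ under $\mathbb P_u$. Define

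$$v(p)=\frac{\operatorname{Cov}_u(f(p),\theta_j\mid\theta_i)}{\operatorname{Var}_u(\theta_j\mid\theta_i)}.$$

Adding $zv$ to a curve leaves $\theta_i$ unchanged and raises $\theta_j$ by $z$. By Gaussian regression, $f-Zv$ and $Z$ are independent given $\theta_i$. So for measurable $\Phi\ge0$,

$$\mathbb E_u\Phi(f)=\varphi_{ij}(0)\int\mathbb E_u\Big[\Phi(f+zv)\frac{\psi(z\mid\theta_i)}{\psi(0\mid\theta_i)}\,\Big|\,Z=0\Big]dz.\tag{11}$$

Let $E_{ij}(x)$ be the set of curves $f$ such that, for all $|z|\le x$, the curve $f+zv$ lies in $\mathcal M(P)$ and its revenues satisfy

$$\theta_i-\theta_l>x\,(1+v(p_l)^2)\qquad\text{for all }l\ne i,j.\tag{12}$$

Set

$$m_{ij}(x)=\frac{\varphi_{ij}(0)}{\mathbb P_u(\mathcal M(P))}\,\mathbb E_u\Big[\mathbf 1\{f\in E_{ij}(x)\}\min_{|z|\le x}\frac{\psi(z\mid\theta_i)}{\psi(0\mid\theta_i)}\,\Big|\,Z=0\Big],$$

and put $m_{ij}=0$ for degenerate pairs. The next lemma is a finite-time form of the change of measure in Lai (1987); see also Garivier et al. (2019).

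LEMMA 3. *For all $K$ and $T$,*

$$\Big(1+\frac{11}\Lambda\Big)BR_T^*\ge\sum_{i\ne j}\int_0^\infty\frac{2\sigma_j^2}{x}\,\log_+\!\Big(\frac{Tx^2}{\sigma^2\Lambda^3}\Big)\,m_{ij}(x)\,dx.$$

*Proof.* Fix a policy, a number $x$ with $M=Tx^2/(\sigma^2\Lambda^3)\ge1$, and a curve $f\in E_{ij}(x)$ with $Z=0$. Put $y=x/\Lambda$. Let $\mathbb P^-$ and $\mathbb P^+$ be the laws of the history under $f-xv$ and $f+yv$, and let $R^-$ and $R^+$ be the corresponding expected regrets. Write $T_l$ for the number of plays of price $l$.

Under $f-xv$, price $i$ is best, price $j$ is second with gap $x$, and $\Delta_l\ge xp_j^2v(p_l)^2$ for every $l$. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P^-\|\mathbb P^+)=\frac{(x+y)^2}{2\sigma^2}\sum_lv(p_l)^2\,\mathbb E^-T_l\le\frac{(x+y)^2}{2\sigma_j^2x}R^-.$$

Under $f+yv$, price $j$ is best and price $i$ is second with gap $y$. For $A=\{T_j\le T/2\}$, Markov's inequality gives $\mathbb P^-(A^c)\le2R^-/(Tx)$ and $\mathbb P^+(A)\le2R^+/(Ty)$. The Donsker–Varadhan inequality, applied to $\mathbf 1_A\log M$, gives

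$$\mathrm{KL}(\mathbb P^-\|\mathbb P^+)\ge\mathbb P^-(A)\log M-M\,\mathbb P^+(A).$$

Combine these bounds and multiply by $2\sigma_j^2/x$. Using $\log M\le M$ and $\sigma_j\le\sigma$, we obtain

$$\frac{2\sigma_j^2}{x}\log M\le\Big(1+\frac7\Lambda\Big)R^-+\frac4{\Lambda^2}R^+.$$

Average over $f$ with the weight that defines $m_{ij}(x)$, integrate over $x$, and sum over pairs. A curve determines its best and second-best prices, so no curve is counted twice among the $R^-$ terms, or twice among the $R^+$ terms. By (11), the $R^-$ terms total at most the Bayes regret of the policy. After substituting $y=x/\Lambda$, the $R^+$ terms total at most $\Lambda$ times that regret. □

### 4.2 Fixed and Growing Price Sets

Say that the process is in *general position* on $P$ if the following holds under $\mathbb P_u$ for all $i\ne j$. The pair $(\theta_i,\theta_j)$ is nondegenerate, and given $\theta_i=\theta_j$, none of the variables $f'(p_l)$ (any $l$) or $\theta_i-\theta_l$ ($l\ne i,j$) is almost surely zero.

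The RBF kernel has this property. So does linear demand with nondegenerate Gaussian coefficients, although its kernel has rank two. Define

$$\tau_{ij}=\varphi_{ij}(0)\,\frac{\mathbb P_u\big(f\in\mathcal M(P),\ \theta_i>\theta_l\ \forall l\ne i,j\ \big|\ \theta_i=\theta_j\big)}{\mathbb P_u(\mathcal M(P))}.$$

Also let $r(p)=pf(p)$, let $p^\circ$ maximize $r$ on $[0,1]$, and let $\mathcal M=\{f'\le0\text{ on }[0,1]\}$.

THEOREM 2. *(a) Fix $P$ and a Gaussian process in general position on $P$. As $T\to\infty$, both $BR_T$ and $BR_T^*$ equal*

$$\Big(\frac{\sigma^2}2\sum_{i\ne j}p_j^2\tau_{ij}+o(1)\Big)\log^2T.$$

*(b) Fix an RBF kernel and a smooth mean function, and let $p_j=j/K$. Suppose that $K\to\infty$ and $\log(T/K^4)/\sqrt{\log T}\to\infty$. Then both $BR_T$ and $BR_T^*$ equal*

$$\big(\sigma^2\chi+o(1)\big)\,K^2\log^2\frac T{K^4},\qquad \chi=\mathbb E_u\left[\frac{(p^\circ)^2}{|r''(p^\circ)|}\mathbf 1\{0<p^\circ<1\}\,\middle|\,\mathcal M\right]\in(0,\infty).$$

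**Interpreting the Constants:** The leading regret comes from curves whose two best prices are nearly tied. The constraint enters through the frequency of these near ties, and each is weighted by a squared price. This makes precise the dependence on prices and on monotonicity that Weaver et al. (2025) raise as a question for future work.

Part (b) covers every growing grid with $K\le T^{1/4-\epsilon}$, for fixed $\epsilon>0$. Throughout this range, GP-TS-M is asymptotically Bayes optimal without knowing $T$, and doubling the number of prices asymptotically quadruples the regret.

**Discussion of Scope:** As in the original theorem, regret is measured against the best price in $P$, and sampling is from the exact posterior. We do not determine the constant when $K$ is of order $T^{1/4}$ or larger, although Theorem 1 and Proposition 1 still apply there. For comparison, Scarlett (2018) obtains the rate $\sqrt T$, up to a logarithmic factor, for unconstrained smooth priors on a continuum.

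*Proof.* Let $s=1$ in (a) and $s=K^{-2}$ in (b), and put $L=\log(Ts^2)$. In both cases $L\le\Lambda$, $L/\sqrt\Lambda\to\infty$ and $K\Lambda=o(L^2/s)$. Let $\tau=\sum_{i\ne j}p_j^2\tau_{ij}$ in (a) and $\tau=2\chi$ in (b). For $q\in\{0,2\}$, define

$$N_q(x)=\sum_jp_j^q\,\mathbb P(j\ne j^*,\ \Delta_j\le x).$$

We will verify that

$$N_0(x)\le C\min\{x/s,\sqrt{x/s}\}\qquad\text{for all }x>0,\tag{13}$$

and that, for every positive sequence $x$ with $x/s\to0$,

$$\limsup\frac{sN_2(x)}{x}\le\tau\le\liminf\ s\sum_{i\ne j}p_j^2m_{ij}(x).\tag{14}$$

**Step 1: Conditions (13) and (14) suffice.** Let $\delta=\sigma/\sqrt T$. We first simplify the terms of Theorem 1 that involve $G_j$. If $\Gamma_j\ge\delta$, then

$$\sigma_j^2\log(TG_j^2/\sigma_j^2)\le\sigma^2\big(p_j^2\log(\Gamma_j^2/\delta^2)+1\big).$$

If $\Gamma_j<\delta$, those terms are at most $C\sqrt\Lambda/\delta$. Recall also that $\Gamma_{j^*}$ equals one of the other gaps. For $y\ge\delta$, we have

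$$\frac1y=\int_y^\infty\frac{dx}{x^2},\qquad \frac{\log(y^2/\delta^2)}y\le\int_y^\infty\log\frac{x^2}{\delta^2}\,\frac{dx}{x^2}.$$

Theorem 1 and the bound on $b_j$ therefore give

$$BR_T\le\int_\delta^\infty\Big(2\sigma^2N_2(x)\log\frac{x^2}{\delta^2}+C\sqrt\Lambda\,N_0(x)\Big)\frac{dx}{x^2}+CK\Lambda.$$

Because (14) holds along every sequence, it holds uniformly over $x\le s/L$. The $N_2$ integral over $[\delta,s/L]$ is thus at most $(\sigma^2\tau/2+o(1))L^2/s$. By (13), the rest of the integral is $O((L\log L+L\sqrt\Lambda)/s)=o(L^2/s)$.

In the other direction, restrict the integral in Lemma 3 to $x\le s/L$. By (14),

$$BR_T^*\ge(\sigma^2\tau/2-o(1))\,\big(L-O(\log\Lambda)\big)^2/s.$$

Since $BR_T^*\le BR_T$, both equal $(\sigma^2\tau/2+o(1))L^2/s$, as required.

**Step 2: Fixed price sets.** For $i\ne j$,

$$\mathbb P(j^*=i,\Delta_j\le x)=\int_0^x\varphi_{ij}(-z)\,\frac{\mathbb P_u(f\in\mathcal M(P),\,j^*=i\mid Z=-z)}{\mathbb P_u(\mathcal M(P))}\,dz.\tag{15}$$

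Hence $N_0(x)\le\min\{Cx,K\}$, which gives (13) with a constant depending on $P$.

The law of $f$ given $Z=z$ is its law given $Z=0$, shifted by $z$ times a fixed function. By general position, each $f'(p_l)$, and each $\theta_i-\theta_l$ with $l\ne i,j$, is almost surely nonzero given $Z=0$. Bounded convergence now shows that (15) divided by $x$, and also $m_{ij}(x)$, tend to $\tau_{ij}$ as $x\to0$. This proves (14) and part (a).

**Step 3: Properties of the RBF process.** The spectral density of the RBF kernel is everywhere positive. So every nonzero continuous linear functional on $C^3[0,1]$ has positive variance, and $\mathbb P_u$ has full support in that space. A neighborhood of $f(p)=1-p$ shows that $\mathbb P_u(\mathcal M)>0$ and $\chi>0$.

We have $\mathcal M\subset\mathcal M(P)$, and any curve outside $\mathcal M$ lies outside $\mathcal M(P)$ for large $K$. Hence $\mathbb P\le C\,\mathbb P_u$ and $\mathbb P_u(\mathcal M(P))\to\mathbb P_u(\mathcal M)$.

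For nodes $q_0,q_1,q_2\in[0,1]$, possibly equal, consider the divided differences $X=(r[q_0,q_1],\,r[q_0,q_1,q_2])$. Testing on $f=1$ and $f=p$ shows that these two functionals are linearly independent. By continuity and compactness, $X$ has bounded mean, and its covariance is bounded above and below, uniformly in the nodes.

Let $B=1+\max_{0\le l\le3}\|r^{(l)}\|_\infty$. Regressing $r$ on $X$ gives $B\le\tilde B+C|X|$, where $\tilde B$ is independent of $X$ and $\mathbb E_u\tilde B^2\le C$. Summing over the shells $n-1\le|X|<n$, we find, for some $c>0$,

$$\mathbb P_u(|X_1|\le B\epsilon_1,\,|X_2|\le B\epsilon_2)\le C\epsilon_1\epsilon_2\sum_{n\ge1}e^{-cn^2}\mathbb E_u(\tilde B+Cn)^2\le C\epsilon_1\epsilon_2.\tag{16}$$

Since $|X_2|\le B$ always holds, this includes $\mathbb P_u(|X_1|\le B\epsilon_1)\le C\epsilon_1$.

Almost surely, $r$ has a unique maximizer, because its increments have positive variance (Kim and Pollard 1990, Lemma 2.6). Bulinskaya's lemma states that a $C^1$ process with uniformly bounded marginal densities almost surely has no double zero (Azaïs and Wschebor 2009, Proposition 1.20). Applied to $r'$ and $f'$, it shows that critical points of $r$ are nondegenerate and that $\max f'\ne0$, almost surely.

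Let $\phi(p)$ be the density of $r'(p)$ at zero, and let $\mathbb Q_p=\mathbb P_u(\cdot\mid r'(p)=0)$. The weighted Rice formula (Azaïs and Wschebor 2009, Theorem 6.4) gives

$$\mathbb E_u\sum_{p\in(0,1):\,r'(p)=0}\Phi(p,f)=\int_0^1\phi(p)\,\mathbb E_{\mathbb Q_p}\big[|r''(p)|\,\Phi(p,f)\big]\,dp.$$

It extends from bounded continuous $\Phi$ to all measurable $\Phi\ge0$, since both sides are integrals against finite measures. Because $\mathbb Q_p(r''(p)=0)=0$, every $\mathbb P_u$-null set is $\mathbb Q_p$-null for almost every $p$.

Let $\Omega_p$ be the event that $\max f'<0$, that $p$ uniquely maximizes $r$, and that $r''(p)<0$. For almost every $p$, it follows that $\mathbb Q_p$-almost surely,

$$f\in\Omega_p,\quad\text{or}\quad\max f'>0,\quad\text{or}\quad\max r>r(p).\tag{17}$$

Taking $\Phi=p^2\mathbf 1_{\Omega_p}/|r''(p)|$ also gives

$$\int_0^1p^2\phi(p)\,\mathbb Q_p(\Omega_p)\,dp=\chi\,\mathbb P_u(\mathcal M).\tag{18}$$

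In particular, $\chi<\infty$.

**Step 4: Counting small gaps.** Put $h=1/K$. First suppose $x\ge h^2$, and let $n=\lceil\sqrt x/h\rceil$. If $n<j\le K-n$ and $\Delta_j\le x$, then $r(p_{j\pm n})\le r(p_j)+x$. Taylor's theorem gives $|r'(p_j)|\le2B\sqrt x$, which has probability at most $C\sqrt x$ by (16). There are at most $2n$ other indices. Hence $N_0(x)\le CK\sqrt x$.

Now suppose $x\le h^2$. On the event $\{j^*=i,\Delta_j\le x\}$ with $|i-j|=n\ge1$, we have $|r[p_i,p_j]|\le x/(nh)$. So the event has probability at most $Cx/(nh)$. Adjacent pairs thus contribute at most $CK^2x$ to $N_0(x)$, and pairs with $i\in\{1,K\}$ contribute at most $CKx\log K$.

It remains to treat $1<i<K$ and $n\ge2$. By symmetry take $j=i+n$, and write

$$X_2=r[p_i,p_{i+1},p_j]=\frac{r[p_i,p_j]-r[p_i,p_{i+1}]}{(n-1)h}.$$

Optimality of $i$ gives $r[p_i,p_j]\le0$ and $-Bh\le r[p_i,p_{i+1}]\le0$. Therefore

$$-\frac{K^2x}{n(n-1)}\le X_2\le\frac B{n-1}.$$

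Optimality also gives $r[p_{i-1},p_i,p_{i+1}]\le0$, so the bound on $r'''$ implies $X_2\le Bnh$. Altogether,

$$|X_2|\le2B\big(\min\{1/n,nh\}+K^2x/n^2\big).$$

By (16), these pairs contribute at most

$$CK\sum_{n\ge2}\frac{x}{nh}\Big(\min\{1/n,nh\}+\frac{K^2x}{n^2}\Big)\le CK^2x\,\big(K^{-1/2}+K^2x\big).$$

This proves (13). It also shows that nonadjacent pairs contribute $o(K^2x)$ when $K^2x\to0$.

**Step 5: Adjacent prices.** Suppose $K^2x\to0$. Fix $p\in(0,1)$, and let $i=\lceil Kp\rceil$ and $j=i\pm1$. Then $Z=\pm h\,r[p_i,p_j]$. So $h\varphi_{ij}(z)\to\phi(p)$ uniformly over $|z|\le x$, and $h\varphi_{ij}$ is bounded uniformly in $p$ and $K$.

Realize the law given $Z=z$ by the curve

$$f_{K,z}=f+(z-Z)\,\frac{\operatorname{Cov}_u(f,Z)}{\operatorname{Var}_u(Z)},\qquad f\sim\mathbb P_u.$$

Uniformly over $|z|\le x$, these curves converge almost surely in $C^2$ to a curve $f_\infty$ with law $\mathbb Q_p$.

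If $f_\infty$ satisfies the second or third alternative in (17), then the event $\{f\in\mathcal M(P),j^*=i\}$ fails for $f_{K,z}$ when $K$ is large. Sum (15) over adjacent pairs with weights $p_j^2$, writing the sum over $i$ as $K$ times an integral over $p$. The reverse Fatou lemma, (18) and Step 4 give

$$\limsup\frac{N_2(x)}{K^2x}\le2\chi.$$

For the other half of (14), suppose $f_\infty\in\Omega_p$. Since $\operatorname{Var}_u(r'(p)\mid r(p))>0$, there is a constant $C_p$ with $\|v\|_{C^1}\le C_p/h$ for large $K$. As $v(p_i)=0$, this gives $|v(p_l)|\le C_p|l-i|$. It also gives $xv\to0$ in $C^1$, so the curves $f_{K,0}+zv$ with $|z|\le x$ are eventually decreasing.

For large $K$, the revenue curve of $f_{K,0}$ has second derivative bounded above by a negative constant on a fixed neighborhood of $p$. Outside that neighborhood, it stays a fixed amount below $\theta_i$. Since $\theta_i=\theta_j$ on this curve,

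$$\theta_i-\theta_l=-r[p_i,p_j,p_l]\,(p_l-p_i)(p_l-p_j).$$

It follows that $\theta_i-\theta_l\ge c\,h^2(l-i)^2$ for all $l\ne i,j$, where $c>0$ depends on $f_\infty$. Adding $zv$ changes $\theta_l$ by at most $C_px|l-i|$. Because $x=o(h^2)$, condition (12) eventually holds for all $l\ne i,j$ at once. Thus $f_{K,0}\in E_{ij}(x)$ for large $K$.

Finally, given $\theta_i$, the variable $Z$ has standard deviation of order $h$ and mean $O(h(1+|\theta_i|))$. The density ratio in $m_{ij}(x)$ therefore tends to one. Fatou's lemma and (18) yield

$$\liminf\ K^{-2}\sum_{|i-j|=1}p_j^2\,m_{ij}(x)\ge2\chi.$$

This proves (14) and part (b). □
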